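# A Short Proof of Global Convergence for Deep Linear ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zou, Long and Gu (2020) that gradient descent (GD) with zero initialization trains a deep linear residual network (ResNet) to a global minimum. The proof rests on one exact identity: near the initialization, a GD step on the layers is a gradient step on their product, with relative error at most $1/2$. The loss is a convex quadratic in that product, so neither a smoothness estimate for the network nor a bound on higher-order terms is needed. The argument works under a weaker hypothesis than the original theorem. For Gaussian input and output layers, it reduces the dependence of the width on the condition number $\kappa$ from $\kappa^2$ to $\kappa$. The same identity, together with Markov's inequality at a stopping time, yields the two companion theorems for stochastic gradient descent (SGD).

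## 1 Introduction

Deep linear networks compute only linear maps, yet training them is a nonconvex problem. They are therefore a natural place to look for a transparent explanation of why gradient methods succeed on deep models.

Hardt and Ma (2017) studied the residual parameterization, in which each layer is $I+W_l$. Bartlett et al. (2019) identified targets that GD learns from $W_l=0$, and targets that it cannot learn. Arora et al. (2019) and Du and Hu (2019) obtained linear rates from balanced and from wide random initializations, respectively. Zou et al. (2020) placed the residual layers between two fixed linear transformations. They proved that GD and SGD converge globally, on arbitrary data, under a condition on those transformations.

The proof of Zou et al. treats the loss as a function of all $L$ layers. It establishes a Polyak–Łojasiewicz (PL) inequality, gradient upper bounds and a smoothness inequality for this nonconvex function, and combines them in a two-part induction.

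In this paper, we follow the product $V$ of the layers instead. Let $D$ be the gradient of the loss with respect to $V$. While the weights are small, a GD step of size $\eta$ satisfies
$$V'=V-\eta L\,G,\qquad \|G-D\|_F\le\tfrac12\|D\|_F .$$
The reason is that $G$ is exactly an average of $L$ copies of $D$, each multiplied by matrices close to the identity. Some of these matrices contain the old weights and some contain the new ones. Leaving them mixed is what removes the remainder term. Our contributions are as follows.

- We prove the main theorem of Zou et al., on GD, from this observation and one monotone quantity. The only function we expand is a quadratic, and the only singular values we bound from below are those of fixed matrices. The complete proof consists of (A.1)–(A.3), Lemma A.1 and Section A.1.
- The proof allows a weaker condition on the transformations and a larger step size. For Gaussian transformations, the leading term in the width drops from $kr\kappa^2\log(n/\delta)$ to $kr\kappa$. Here $k$ is the output dimension, $r$ the rank of the data, $n$ the sample size and $\delta$ the failure probability.
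- We recover both SGD theorems, apart from two degenerate parameter ranges in which the printed statements need an adjustment (Remarks 3.5 and 3.7). This part needs one second-order estimate, but neither Azuma's inequality nor a union bound over iterations.

### 1.1 Additional related work

The shortest earlier route to the GD theorem that we know of is to apply a general local convergence criterion, such as those of Oymak and Soltanolkotabi (2019) or Chatterjee (2022). These criteria take two inputs on a neighborhood of the initialization: a lower bound on the Jacobian or the PL constant, and a bound on the variation of the Jacobian or on the Hessian. One must therefore still prove counterparts of the two main lemmas of Zou et al. Another route, taken by Du and Hu (2019) and by Liu et al. (2022) for momentum on the present model, linearizes the residual dynamics and bounds the higher-order terms separately. Our GD proof needs none of these estimates.

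Nguyen (2021) is close in spirit. That work avoids a smoothness lemma for ReLU networks by inserting a hybrid of old and new weights. It obtains descent from a trained output layer and bounds the effect of the other layers as an error, so it does not cover a fixed output layer.

Our individual tools are known. Arora et al. (2018) viewed training as preconditioned descent on the product, for balanced weights and infinitesimal steps. The telescoping identity (B.1) appears in Zou et al., who go on to split it into first- and second-order parts. Gradient descent with relative error is classical (Polyak, 1987; see Danilova et al., 2020, Section 5.1). Our monotone quantity, distance plus residual norm, is the potential of Oymak and Soltanolkotabi (2019), a form of Łojasiewicz's trapping argument. It is responsible for the improved width. Our contribution is to read the unsplit identity as a relative error bound, which lets these tools act directly on the quadratic.

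For SGD, stopping times are used to confine the iterates by Oymak and Soltanolkotabi (2019); see also An and Lu (2023). Nguegnang et al. (2026) address a different question for linear networks, namely convergence of SGD to critical points of a regularized loss.

### 1.2 Notation

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a column. The smallest and the $r$-th largest singular values are $\sigma_{\min}$ and $\sigma_r$. Logarithms are natural unless a base is shown.

## 2 Problem Setup

**Model.** Fix $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{k\times m}$ with $m\ge\max\{d,k\}$. The trainable weights are $W=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{m\times m}$, and the network is
$$f_W(x)=BVAx,\qquad V=(I+W_L)\cdots(I+W_1).$$

**Loss Function.** The examples $(x_i,y_i)$ form the columns of $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$, and $r=\operatorname{rank}X$. Let
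$$\mathcal L(W)=\tfrac12\|BVAX-Y\|_F^2,\qquad \mathcal L^*=\min_{\Theta\in\mathbb R^{k\times d}}\tfrac12\|\Theta X-Y\|_F^2,\qquad \Delta=\mathcal L-\mathcal L^*\ge0 .$$

**Algorithm.** GD starts at $W^{(0)}=0$ and sets $W_l^{(t+1)}=W_l^{(t)}-\eta\nabla_{W_l}\mathcal L(W^{(t)})$ with $\eta>0$. SGD has the same initialization. At each step it draws a fresh uniformly random set of $b$ examples, and replaces $\mathcal L$ by $\rho=n/b$ times the loss on that set. We write $\Delta_t=\Delta(W^{(t)})$ and $\mathcal L_0=\mathcal L(0)$.

## 3 Main Theory

The results are stated in terms of
$$\mu=\sigma_{\min}(A)\sigma_{\min}(B)\sigma_r(X),\qquad \lambda=\|A\|_2\|B\|_2\|X\|_2,\qquad \nu=\|A\|_2\|B\|_2\|X\|_{2,\infty}.$$
Note that $\mu,\nu\le\lambda$. We assume $\mu>0$, since otherwise the hypotheses can hold only when the initialization is already optimal.

### 3.1 Convergence guarantee of gradient descent

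**Theorem 3.1.** *If $\mu\ge45\sqrt{\Delta_0}$ and $\eta\le1/(5L\lambda^2)$, then the iterates of GD satisfy*
$$\Delta_t\le\big(1-\eta L\mu^2/2\big)^t\Delta_0\qquad\text{for all }t\ge0 .$$

**Remark 3.2.** In our notation, the GD theorem of Zou et al. (2020) assumes, for some absolute constants $C$ and $C_1$, that
$$\frac{\mu^2}{\lambda}\ge C\sqrt{\Delta_0},\qquad \eta\le\frac{C_1}{L\lambda(\sqrt{\mathcal L_0}+\lambda)},$$
and concludes that $\Delta_t\le(1-\eta L\mu^2/e)^t\Delta_0$. Since $\mu\ge\mu^2/\lambda$ and $1/2>1/e$, it follows from Theorem 3.1 with $C=45$ and $C_1=1/5$.

The weaker hypothesis gives a smaller width for random transformations.

**Corollary 3.3.** *Let all entries of $A$ and $B$ be independent standard Gaussians, let $\|Y\|_F=O(\|X\|_F)$, and put $\kappa=\|X\|_2^2/\sigma_r^2(X)$. If*
$$m=\Omega\big(\kappa(kr+\log(1/\delta))+d\big)$$
*with a large enough constant, then with probability at least $1-\delta$, GD with $\eta=1/(5L\lambda^2)$ satisfies $\Delta_t\le e^{-t/(810\kappa)}\Delta_0$ for all $t$.*

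### 3.2 Convergence guarantee of stochastic gradient descent

**Theorem 3.4.** *Let $0<\epsilon\le\Delta_0$ and $\Lambda=\log(2\Delta_0/\epsilon)$. Suppose that*
$$\frac{\mu^2}{\lambda}\ge150\,\rho\Lambda\sqrt{\mathcal L_0},\qquad \eta\le\frac1{16L\lambda^2}\min\Big\{1,\frac{\mu^2}{\rho\nu^2(1+\mathcal L^*/\epsilon)}\Big\},$$
*and let $T=\lceil2\Lambda/(\eta L\mu^2)\rceil$. Then with probability at least $1/2$, SGD satisfies $\min_{t\le T}\Delta_t\le\epsilon$.*

**Remark 3.5.** The first SGD theorem of Zou et al. has the same conclusion. It assumes $\delta\le1/6$, $\mu^2/\lambda\ge C\rho\log(\mathcal L_0/\epsilon)\sqrt{\mathcal L_0}$, and
$$\eta\le\frac{C_1\mu^2}{L\rho\lambda^2}\min\Big\{\frac{\epsilon}{\nu^2\mathcal L^*},\frac1{\rho\lambda^2\log(T/\delta)\log(\mathcal L_0/\epsilon)}\Big\},\qquad T=\frac{C_2\log(\Delta_0/\epsilon)}{\eta L\mu^2}.$$
For $\epsilon\le\Delta_0/2$ we have $\Lambda\le2\log(\Delta_0/\epsilon)$ and $\log(T/\delta)\log(\mathcal L_0/\epsilon)\ge\log6\cdot\log2>1$. Hence Theorem 3.4 implies it with $C=300$, $C_1=1/32$ and $C_2=5$. For $\epsilon\ge\Delta_0$ there is nothing to prove.

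For $\Delta_0/2<\epsilon<\Delta_0$, the conditions should be read with $\epsilon/3$ in place of $\epsilon$, as they are in the original proof. Theorem 3.4 then applies again. Some such adjustment is necessary. Take $d=k=m=L=b=1$, $A=B=1$, $X=(1,0,0)$, $Y=0$ and $\eta=C_2\log(\Delta_0/\epsilon)$, so that $T=1$. The printed conditions hold as $\epsilon\uparrow\Delta_0$, but with probability $2/3$ the single step does not move.

When the data can be fitted exactly, the rate is linear.

**Theorem 3.6.** *Let $\mathcal L^*=0$ and $0<\delta\le1/2$. Suppose that*
$$\frac{\mu^2}{\lambda}\ge60\,\rho\sqrt{\mathcal L_0},\qquad \eta\le\frac{\mu^2}{90L\rho^2\lambda^4\log(1/\delta)}.$$
*Then with probability at least $1-\delta$, SGD satisfies $\Delta_t\le2(1-\eta L\mu^2/2)^t\Delta_0$ for all $t\ge0$.*

**Remark 3.7.** The second SGD theorem of Zou et al. has $\log(T/\delta)$ in the step size and $1/e$ in the rate, and covers $t\le T$. It follows by applying Theorem 3.6 with $\delta/T$ in place of $\delta$. This omits only the case $T=1$, $\delta>1/2$. The printed statement cannot hold throughout that range: as $\delta\uparrow1$ the permitted step size is unbounded, and the claimed bound on the loss becomes negative.

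## 4 Discussion on Different Input and Output Linear Transformations

We apply Theorem 3.1 to the two deterministic choices considered by Zou et al.

**Identity transformations.** These show that the condition $\mu\ge45\sqrt{\Delta_0}$ is sharp up to its constant. Following Bartlett et al. (2019), take scalars $A=B=X=1$ and $Y=-y<0$, with $L=2$. The two weights remain equal, so $V\ge0$ and $\Delta_t\ge y^2/2$ for every $t$. Here $\mu/\sqrt{\Delta_0}=\sqrt2/(1+y)$. Thus $45$ cannot be replaced by any number below $\sqrt2$.

**Modified identity transformations.** Let $m=d+k$, let $A$ copy the input into the first $d$ coordinates, and let $B$ return $\alpha$ times the last $k$ coordinates. Then $BA=0$, so $\Delta_0\le\|Y\|_F^2/2$, while $\mu=\alpha\sigma_r(X)$. Theorem 3.1 applies as soon as $\alpha\ge32\|Y\|_F/\sigma_r(X)$.

## 5 Conclusion

Near zero initialization, GD on a deep linear ResNet is GD on a least-squares problem with a bounded relative error in the gradient. This gives global convergence without a smoothness analysis of the network, under a condition that is sharp up to a constant. The same description of a step also handles SGD.

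## A Proof of Main Theorems

From now on, $\|\cdot\|$ is the Frobenius norm, a prime marks a quantity evaluated at $W'$, and
$$h=\eta L,\qquad q=1-h\mu^2/2,\qquad |W|=L\max_l\|W_l\|_2 .$$

We first record two facts about least squares. Let $\Pi$ be the orthogonal projection onto the row space of $X$, and let $R=BVAX-Y\Pi$. By Pythagoras' theorem, $\Delta=\frac12\|R\|^2$. The gradient of the loss with respect to $V$ is $D=B^\top RX^\top A^\top$. Since the rows of $R$ lie in the row space of $X$, and $m\ge\max\{d,k\}$,
$$\mu\|R\|\le\|D\|\le\lambda\|R\|.\tag{A.1}$$
If $V'=V-hG$, then $R'=R-hBGAX$, and expanding the square gives
$$\Delta'\le\Delta-h\langle D,G\rangle+\tfrac12h^2\lambda^2\|G\|^2.\tag{A.2}$$

Next let $P_l=(I+W_L)\cdots(I+W_{l+1})$ and $Q_l=(I+W_{l-1})\cdots(I+W_1)$, where empty products equal $I$. Since $V=P_l(I+W_l)Q_l$, a step of either algorithm has the form
$$W_l'=W_l-\eta P_l^\top ZQ_l^\top,\qquad l=1,\dots,L.\tag{A.3}$$
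Here $Z=D$ for GD, and $Z$ is the minibatch estimate of $D$ for SGD. The following lemma, proved in Section B.1, describes the effect of the step on $V$.

**Lemma A.1.** *Define the linear map $\mathcal M_{W,W'}Z=\frac1L\sum_{l=1}^LP_lP_l^\top ZQ_l^\top Q_l'$.*

1. *The step (A.3) gives $V'=V-h\,\mathcal M_{W,W'}Z$.*
2. *If $|W|\le1/5$, the step (A.3) satisfies $|W'-W|\le\frac32h\|Z\|$.*
3. *Whenever $|W|,|W'|\le1/5$, we have $\|\mathcal M_{W,W'}Z-Z\|\le\frac12\|Z\|$ for every $Z$.*

### A.1 Proof of Theorem 3.1

Let $\Psi=|W|+6\|R\|/\mu$. Initially $\Psi=6\sqrt{2\Delta_0}/\mu\le1/5$. It therefore suffices to show that a GD step from a point with $\Psi\le1/5$ satisfies $\Delta'\le q\Delta$ and $\Psi'\le\Psi$. We may assume $R\ne0$, as otherwise nothing moves.

By part 2 of Lemma A.1, (A.1) and $h\lambda\le1/(5\mu)$,
$$|W'|\le|W|+\tfrac32h\|D\|\le\Psi\le1/5.\tag{A.4}$$
Parts 1 and 3 then give $V'=V-hG$ with $\|G-D\|\le\frac12\|D\|$. In particular $\langle D,G\rangle\ge\frac12\|D\|^2$ and $\|G\|\le\frac32\|D\|$. By (A.2) and $h\lambda^2\le1/5$,
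$$\Delta-\Delta'\ge\big(\tfrac12-\tfrac9{40}\big)h\|D\|^2\ge\tfrac14h\|D\|^2.$$
Since $\|D\|^2\ge2\mu^2\Delta$, this proves $\Delta'\le q\Delta$. Since $\|D\|\ge\mu\|R\|$, it also gives
$$\tfrac14h\mu\|R\|\|D\|\le\tfrac12\big(\|R\|^2-\|R'\|^2\big)\le\|R\|\big(\|R\|-\|R'\|\big).$$
Thus $\frac32h\|D\|\le6(\|R\|-\|R'\|)/\mu$, and the first inequality of (A.4) yields $\Psi'\le\Psi$. ∎

### A.2 Proof of Corollary 3.3

We use Corollary 5.35 of Vershynin (2010): with probability at least $1-2e^{-s^2/2}$, all singular values of an $N\times N'$ standard Gaussian matrix with $N\ge N'$ lie within $\sqrt{N'}+s$ of $\sqrt N$.

Let the columns of $U\in\mathbb R^{m\times r}$ be an orthonormal basis of the range of $AX$. Given $A$, the entries of $BU$ form a standard Gaussian vector of length $kr$. Apply the cited bound with $s=\sqrt{2\log(6/\delta)}$ to $A$, to $B^\top$ and to this vector. With probability at least $1-\delta$, the singular values of $A$ and $B$ lie in $[\sqrt m/2,\,3\sqrt m/2]$, and $\|BU\|\le\sqrt{kr}+1+s$. On this event, $\mu\ge m\sigma_r(X)/4$, $\lambda^2\le81\kappa\mu^2$, and
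$$\sqrt{2\Delta_0}\le\|BU\|\,\|AX\|_2+\|Y\|=O\big(\sqrt m(\sqrt{kr}+s)\|X\|_2\big).$$
The assumed width therefore ensures $\mu\ge45\sqrt{\Delta_0}$. Theorem 3.1 applies, with $h\mu^2/2\ge1/(810\kappa)$. ∎

### A.3 Proof of Theorem 3.4

For the SGD step at time $t$, write $W=W^{(t)}$ and $W'=W^{(t+1)}$, and let $\mathbb E_t$ denote expectation given the past. In (A.3) we now have $Z=\rho\sum_iH_i$, where the sum is over the minibatch and $H_i=B^\top(BVAx_i-y_i)x_i^\top A^\top$. The usual minibatch bounds are
$$\mathbb E_tZ=D,\qquad\|Z\|^2\le2\rho^2\lambda^2\mathcal L(W),\qquad\mathbb E_t\|Z\|^2\le\|D\|^2+2\rho\nu^2\mathcal L(W).\tag{A.5}$$
The second holds because deleting columns of $BVAX-Y$ and of $X$ does not increase their norms. For the third, let $\pi\le\rho^{-2}$ be the probability that two given examples are both sampled, with $\pi=0$ if $n=1$. Then
$$\mathbb E_t\|Z\|^2=\rho^2\pi\|D\|^2+(\rho-\rho^2\pi)\sum_{i=1}^n\|H_i\|^2,\qquad \sum_{i=1}^n\|H_i\|^2\le2\nu^2\mathcal L(W).$$

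The map $\mathcal M_{W,W'}$ depends on the current minibatch, so we replace it by $\mathcal M=\mathcal M_{W,W}$, which does not. The next lemma, proved in Section B.2, bounds the cost of this replacement up to the stopping time
$$\tau=\inf\{t:\Delta_t>2q^t\Delta_0\}.$$

**Lemma A.2.** *Assume the hypotheses of Theorem 3.4, or those of Theorem 3.6 with $T=\infty$. If $t<\min\{\tau,T\}$, then $|W|\le1/5$ and, for every minibatch,*
$$\Delta_{t+1}\le\Delta_t-h\langle D,\mathcal MZ\rangle+2h^2\lambda^2\|Z\|^2.$$

At these times, part 3 of Lemma A.1 and (A.1) give
$$\mathbb E_t\langle D,\mathcal MZ\rangle=\langle D,\mathcal MD\rangle\ge\tfrac12\|D\|^2\ge\mu^2\Delta_t.\tag{A.6}$$

*Proof of Theorem 3.4.* Let $\theta$ be the minimum of $\tau$, $T$ and the first time at which $\Delta_t\le\epsilon$. For $t<\theta$ we have $\mathcal L(W)\le(1+\mathcal L^*/\epsilon)\Delta_t$. By Lemma A.2, (A.5), (A.6) and the bound on the step size,
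$$\begin{aligned}\mathbb E_t\Delta_{t+1}&\le\Delta_t-\big(\tfrac12-2h\lambda^2\big)h\|D\|^2+4h^2\rho\lambda^2\nu^2(1+\mathcal L^*/\epsilon)\Delta_t\\&\le\big(1-\tfrac34h\mu^2+\tfrac14h\mu^2\big)\Delta_t=q\Delta_t.\end{aligned}$$
Thus $q^{-t}\Delta_t$ stopped at $\theta$ is a supermartingale, and $\mathbb E[q^{-\theta}\Delta_\theta]\le\Delta_0$.

Suppose that $\Delta_t>\epsilon$ for all $t\le T$. Then $\theta=\tau$ or $\theta=T$. In both cases $q^{-\theta}\Delta_\theta\ge2\Delta_0$, the second because $q^{-T}\epsilon\ge e^\Lambda\epsilon=2\Delta_0$. By Markov's inequality, this has probability at most $1/2$. ∎

### A.4 Proof of Theorem 3.6

We apply the same argument to a higher moment. Now $\mathcal L=\Delta$, and SGD does not move from a point of zero loss, so we may assume $\Delta_0>0$. Put $p=\log_2(1/\delta)\ge1$ and $u=h\rho\lambda^2$. Since $90\log2>60$, the bound on the step size gives $pu\le1/60$ and $pu^2\le h\mu^2/60$.

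For $t<\tau$ with $\Delta_t>0$, Lemma A.2 gives $\Delta_{t+1}\le(1+\xi)\Delta_t\le e^\xi\Delta_t$, where
$$\xi=\big(-h\langle D,\mathcal MZ\rangle+2h^2\lambda^2\|Z\|^2\big)/\Delta_t.$$
By (A.1), (A.5), (A.6) and $\|\mathcal MZ\|\le\frac32\|Z\|$,
$$|\xi|\le3u+4u^2\le4u,\qquad \mathbb E_t\xi\le-h\mu^2+4u^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, and Bernoulli's inequality in the last step, we get
$$\mathbb E_te^{p\xi}\le1-ph\mu^2+20p^2u^2\le1-\tfrac12ph\mu^2\le q^p.$$
Hence $(q^{-t}\Delta_t/\Delta_0)^p$ stopped at $\tau$ is a nonnegative supermartingale starting at $1$. On the event $\tau\le N$, its value at time $N$ exceeds $2^p$. Markov's inequality gives $\mathbb P(\tau\le N)\le2^{-p}=\delta$. Letting $N\to\infty$ finishes the proof. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

Changing the layers one at a time gives the telescoping identity
$$V'-V=\sum_{l=1}^LP_l(W_l'-W_l)Q_l'.\tag{B.1}$$
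Substituting (A.3) proves part 1.

Now multiply $Z$, on the left and right, by a total of at most $2L$ matrices $I+E$ with $\|E\|_2\le1/(5L)$. Expanding the product shows that the result differs from $Z$ in Frobenius norm by at most
$$\Big(\big(1+\tfrac1{5L}\big)^{2L}-1\Big)\|Z\|\le(e^{2/5}-1)\|Z\|\le\tfrac12\|Z\|.$$
Applying this to $P_l^\top ZQ_l^\top$ proves part 2. Applying it to $P_lP_l^\top ZQ_l^\top Q_l'$ and averaging over $l$ proves part 3. ∎

### B.2 Proof of Lemma A.2

We first show by induction that $|W^{(t)}|\le1/5$ for every finite $t\le\min\{\tau,T\}$. Suppose this holds at all earlier times. Part 2 of Lemma A.1, (A.5) and the definition of $\tau$ give
$$|W^{(t)}|\le\tfrac32h\rho\lambda\sum_{s<t}\Big(\sqrt{2\mathcal L^*}+2q^{s/2}\sqrt{\Delta_0}\Big)\le\frac{\rho\lambda}{\mu^2}\Big(3h\mu^2t\sqrt{\mathcal L^*}+12\sqrt{\Delta_0}\Big),$$
where we used $1-\sqrt q\ge h\mu^2/4$. Under Theorem 3.6, the right side is at most $12/60$. Under Theorem 3.4, we have $\Lambda\ge\log2$ and $h\mu^2T\le2\Lambda+1/16\le3\Lambda$, so it is at most $(9\Lambda+12)/(150\Lambda)$. Both bounds are at most $1/5$.

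Now let $t<\min\{\tau,T\}$, so that $|W|,|W'|\le1/5$. Telescope $Q_l'-Q_l$ as in (B.1). Then $P_lP_l^\top ZQ_l^\top(Q_l'-Q_l)$ is a sum of at most $L$ products. Each consists of $Z$, one increment $W_j'-W_j$, and at most $2L$ factors of spectral norm at most $1+1/(5L)$. Therefore $G=\mathcal M_{W,W'}Z$ satisfies
$$\|G-\mathcal MZ\|\le e^{2/5}\,|W'-W|\,\|Z\|\le\tfrac94h\|Z\|^2.$$
Since also $\|G\|\le\frac32\|Z\|$, inequality (A.2) gives
$$\Delta_{t+1}\le\Delta_t-h\langle D,\mathcal MZ\rangle+h^2\big(\tfrac94\|D\|+\tfrac98\lambda^2\big)\|Z\|^2.$$
Either set of hypotheses implies $\lambda\ge\mu^2/\lambda\ge60\sqrt{\Delta_0}$. As $t<\tau$, it follows that $\|D\|\le2\lambda\sqrt{\Delta_0}\le\lambda^2/30$, so the last parenthesis is at most $2\lambda^2$. ∎
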